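# Identification of a Space-Time Parabolic Operator through Approximate Periodic Solutions with a Generic Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether approximate periodic solutions, observed on an arbitrary open subregion, determine a parabolic operator whose potential depends on both space and time. The source $f$ is known and acts on the whole cylinder $Q$. Let $n\ge3$ be the space dimension and $2\le p\le (n+1)/2$. For each potential and each choice of the prescribed Fourier modes, there is a residual set of $f\in L^p(Q)$ for which *one* observed solution determines the potential, the Lipschitz diffusion matrix and the initial state. This is sharp when the subregion is not dense. Uniqueness always fails if $p>(n+1)/2$, hence for all $f\in L^2(Q)$ if $n\le2$, and for a fixed source and potential it fails for almost every value of the prescribed modes. In every dimension, we also find a residual set of sources, independent of the operator, for which the family of all approximate periodic solutions determines *every* operator with potential in $L^\infty(0,T;L^q)$, where $q>(n+2)/2$ and $q\ge\max\{n,2\}$.

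**Key words.** Identification of parameters, approximate periodic solution, single measurement, unique continuation, Baire category.

**AMS subject classification.** 35R30, 35K10, 93B30.

## 1. Introduction

Throughout, $\Omega\subset\mathbf R^n$ is a bounded connected open set of class $C^2$, and $\omega\subset\Omega$ is any non-empty open set. We put $Q=\Omega\times(0,T)$ and $Q^\omega=\omega\times(0,T)$, and we fix $\frac{n+2}{2}<q<\infty$. All functions are real, and repeated indices are summed. For $f\in L^2(Q)$ we study

$$
Pu:=\partial_tu-D_j\big(A^{ij}(x,t)D_iu\big)+V(x,t)u=f\ \text{ in }Q,\qquad u=0\ \text{ on }\partial\Omega\times(0,T),\tag{1.1}
$$

under the following assumptions.

(I): $A=(A^{ij})$ is symmetric, uniformly positive definite and Lipschitz on $\overline Q$.

(II): $V\in L^\infty(0,T;L^q(\Omega))$.

Let $\mathcal P$ be the class of these operators. A *solution* is a weak solution in $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$. A *local solution* is a function in $L^2(0,T;H^1(\Omega))$ that satisfies the equation in distributions, with no initial or boundary condition. The product and norm of $L^2(\Omega)$ are written $(\cdot,\cdot)$ and $\|\cdot\|$.

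Lei [19] considered $P=\partial_t+L_0+e(x,t)$, where $L_0=-D_j(a^{ij}(x)D_i)+c(x)$ with $c$ bounded, and $e$ belongs to

$$
\mathcal M_q=\{e:\ \|e\|_{L^\infty(0,T;L^q(\Omega))}\le M\}.
$$

(The first order terms in [19] add up to a bounded potential, which we include in $c$.) Let $\{X_j\}$ be an orthonormal basis of Dirichlet eigenfunctions of $L_0$, ordered by eigenvalue. By [19, Theorem 1.2], there is a $\mathcal K_0$, which we take to be at least 1, with the following property. For $\mathcal K\ge\mathcal K_0$, $e\in\mathcal M_q$ and $a_I=(a_1,\dots,a_{\mathcal K})$, exactly one solution satisfies

$$
(u(0),X_j)=a_j\quad(j\le\mathcal K),\qquad (u(0),X_j)=(u(T),X_j)\quad(j>\mathcal K).\tag{1.2}
$$

It is called a *$\mathcal K$-approximate periodic solution*, and we denote it by $u(e,a_I,f)$. Except in Theorem 1.6, $\mathcal K\ge\mathcal K_0$ is fixed. The identification problem of [19] is:

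*Problem (P). Given $\widetilde u\in L^2(Q^\omega)$, minimize $\int_{Q^\omega}|u(e,a_I,f)-\widetilde u|^2\,dxdt$ over $(e,a_I)\in\mathcal M_q\times\mathbf R^{\mathcal K}$.*

Lei proved that a minimizer exists and left the uniqueness of $e$ open. We treat this question for data that come from an actual solution.

A negative answer seems inevitable. Suppose that $u$ is continuous and non-zero near a point outside $\overline{Q^\omega}$. One can then add a small bump to $u$ there and read off a new potential from the equation, without changing the observation. But for $f\in L^2(Q)$ solutions need not be continuous, and for $n\ge3$ the generic answer turns out to be positive.

**Definition 1.1.** *Let $u$ be a solution of (1.1).*

*(a) $u$ is **determining** if the following holds. Whenever $P'\in\mathcal P$ and $u'$ is a local solution of $P'u'=f$ with $u'=u$ on $Q^\omega$, one has $A'=A$, $V'=V$ and $u'=u$ in $Q$.*

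*(b) $u$ is **ambiguous** if there is a non-empty open box $Z_0\subset Q$ with the following property. Every $g_0\in L^\infty(Z_0)$ of norm at most 1 has an extension $g\in L^\infty(Q)$ of the same norm such that $(P+g)u'=f$ has a solution with $u'-u$ compactly supported in $(\Omega\setminus\overline\omega)\times(0,T)$.*

A set is *residual* if it contains a countable intersection of dense open sets. We give $\mathcal M_q$ the complete metric induced by $L^q(Q)$. Our main result is the following.

**Theorem 1.2.** *Let $n\ge3$ and $2\le p\le\frac{n+1}{2}$.*

*(a) For every $(e,a_I)\in\mathcal M_q\times\mathbf R^{\mathcal K}$, the solution $u(e,a_I,f)$ is determining for a residual set of $f\in L^p(Q)$.*

*(b) For each $f$ in a residual subset of $L^p(Q)$, the solution $u(e,a_I,f)$ is determining for a residual set of $(e,a_I)\in\mathcal M_q\times\mathbf R^{\mathcal K}$.*

No genericity and no a priori bound is imposed on the competitor $P'$.

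**Corollary 1.3.** *Let $n\ge3$, let $u=u(e,a_I,f)$ be determining, and let $\widetilde u=u|_{Q^\omega}$. Then $(e,a_I)$ is the only solution to (P). If $\widetilde u_k\to\widetilde u$ in $L^2(Q^\omega)$ and $(e_k,a_I^k)$ solves (P) for $\widetilde u_k$, then $a_I^k\to a_I$ and $e_k\to e$ weak-star.*

The same proof recovers a nonlinear term, which is a function of $n+2$ variables. Let $\mathcal N$ be the class of continuous functions $F(x,t,s)$ on $Q\times\mathbf R$ that vanish at $s=0$ and are uniformly Lipschitz in $s$.

**Corollary 1.4.** *Let $n,p$ be as in Theorem 1.2. Fix $A$ satisfying (I), $F\in\mathcal N$ and $u_0\in L^2(\Omega)$. For a residual set of $f\in L^p(Q)$, the restriction to $Q^\omega$ of the Dirichlet solution of*

$$
\partial_tu-D_j(A^{ij}D_iu)+F(x,t,u)=f,\qquad u(0)=u_0,
$$

*determines $(A,F,u_0)$ among all such triples.*

The next theorem shows that the bound on $p$ is sharp, and that "residual" cannot be replaced by "all" in Theorem 1.2(b).

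**Theorem 1.5.** *Assume that $\Omega\setminus\overline\omega\neq\emptyset$.*

*(a) If $f\in L^p(Q)$ with $p\ge2$ and $p>\frac{n+1}{2}$, then every solution of (1.1) is ambiguous. This covers all $f\in L^2(Q)$ when $n\le2$.*

*(b) For all $n$, $f\in L^2(Q)$ and $e\in\mathcal M_q$, the solution $u(e,a_I,f)$ is ambiguous for almost every $a_I\in\mathbf R^{\mathcal K}$.*

In these cases (P) with exact data has infinitely many solutions, provided that the norm of $e$ is less than $M$. Indeed, $u'$ and $u$ agree on $Q^\omega$ and at $t=0,T$.

Thus no source identifies all parameters from one solution. One source does suffice if we use the approximate periodic solutions of all orders, even without knowing their initial values.

**Theorem 1.6.** *Let $n\ge1$, and assume also that $q\ge\max\{n,2\}$. There is a residual set $\mathcal F\subset L^2(Q)$, which depends only on $\Omega,\omega,T,q$ and contains functions with $0\le f\le1$, such that the following holds for all $f\in\mathcal F$ and all $P,P'\in\mathcal P$.*

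*Let $\mathcal A$ be a family of solutions of $Pu=f$ whose initial values have a dense affine hull in $L^2(\Omega)$. If each $u\in\mathcal A$ agrees on $Q^\omega$ with some solution of $P'u'=f$, then $P'=P$.*

*For $P=\partial_t+L_0+e$ with $e\in\mathcal M_q$, one may take for $\mathcal A$ the $\mathcal K$-approximate periodic solutions of all orders $\mathcal K\ge\mathcal K_0$.*

These results are qualitative. The sources in the uniqueness theorems are distributed over $Q$ and are not smooth, and we obtain no rate of stability.

Identification from one solution is well developed for time-independent coefficients. We mention the method of Bukhgeim and Klibanov [5], the work of Imanuvilov and Yamamoto [14], and the specially designed inputs of [12] and [15]; see also [24] for random inputs. Feizmohammadi and Krupchyk [9] recover a generic time-independent potential and initial state on a closed manifold, under geometric conditions on the observation set.

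For general potentials depending on $(x,t)$, the results known to us use infinitely many inputs. The data are a partial Dirichlet-to-Neumann map in [6] and [23], its linearization or a semilinear version in [8], and the initial-to-final map on $\mathbf R^n$ in [2]. Klibanov [16] introduces a one-parameter family of initial states so that the data depend on $n+1$ variables. We know of no earlier theorem in which one solution determines such a potential, among all competitors, away from the observation set.

The idea behind Theorem 1.2 is as follows. Suppose that $u$ vanishes, for a short time, in a thin channel that starts in $\omega$. Then $f$ vanishes there, and unique continuation forces every competitor $u'$ to vanish there too, whatever its coefficients are. For $p\le(n+1)/2$, an arbitrarily fine network of channels can be opened by a small change of $f$ in $L^p$. Once $A'=A$ is known, $u'-u$ has a modulus of continuity that does not depend on the network, so it is small everywhere.

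Several ingredients are borrowed. The logarithmic cut-off in Lemma 3.1 is classical in capacity theory [1]. The contrast between channels and bounded point evaluations is familiar from weighted polynomial approximation [21]. The iteration in Claim 4.2 is of the type used by Domar [7]. The comparison of two evolutions in Claim 5.3 is in the spirit of the mixed kernels used for the local Calderón problem in [22].

Section 2 collects known estimates. Section 3 proves Theorem 1.2 and its corollaries. Theorems 1.5 and 1.6 are proved in Sections 4 and 5.

## 2. Some known estimates

Let $\mathcal P_m$ consist of those $P\in\mathcal P$ for which the eigenvalues of $A$ lie in $[1/m,m]$, $\operatorname{Lip}A\le m$ and $\|V\|_{L^\infty(0,T;L^q)}\le m$. Write $P^*$ for the formal adjoint and $P_0=P-V$. The parabolic distance is $d((x,t),(y,s))=|x-y|+|t-s|^{1/2}$. The space $W^{2,1}_r$ consists of the $v$ with $v,Dv,D^2v,\partial_tv\in L^r$. Besides the energy estimate and the Aubin–Lions lemma, we use the following facts.

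**(E1) Interior estimates** ([3], [18, Chapter III]). Let $P\in\mathcal P_m$ and let $G'\Subset G\subset Q$ be open. If $Pv=k$ or $P^*v=k$ in $G$, then

$$
\|v\|_{C^\mu(G')}\le C\big(\|v\|_{L^2(G)}+\|k\|_{L^q(G)}\big).\tag{2.1}
$$

If $k=0$, then also

$$
\sup_{G'}|v|\le C\Big(\int_G|v|^{1/3}\Big)^3,\tag{2.2}
$$

$$
|v(X)-v(Y)|\le C\Big(\frac{d(X,Y)}{\delta}\Big)^\mu\sup_G|v|,\qquad \max_{\overline Z}|v|\le C\max_{\partial Z}|v|.\tag{2.3}
$$

Here $X,Y\in G$ are at parabolic distance at least $\delta$ from $\partial G$, and $Z\Subset G$ is any box. The constants $C$ and $\mu>0$ depend only on $m,n,q,Q$ and, in (2.1) and (2.2), on $G,G'$.

**(E2) $L^r$ regularity** ([18, Chapter IV]). If $v\in L^2(0,T;H^1(\Omega))$ and $P_0v\in L^r_{loc}(Q)$ with $1<r<\infty$, then $v\in W^{2,1}_{r,loc}(Q)$.

**(E3) Unique continuation** ([17, Theorems 1 and 2]). Let $n\ge3$, let $\mathcal O\subset\Omega$ be open and connected, and let $I\subset(0,T)$ be an open interval. Suppose that $Pv=0$ in $\mathcal O\times I$ and that $v=0$ on $\mathcal O'\times I$ for some non-empty open $\mathcal O'\subset\mathcal O$. Then $v=0$ on $\mathcal O\times I$. The smallness of $V$ in $L^\infty_tL^{n/2}_x$ required in [17] holds on small balls, because $q>n/2$.

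**(E4) Observability and backward uniqueness.** Assume that $q\ge\max\{n,2\}$, so that $V(t):H^1_0\to L^2$ is uniformly bounded. Let $U(t,s)$ be the evolution operator of $P$. The global Carleman inequality ([10]; see [13] for Lipschitz $A$ and unbounded $V$) gives constants $C_m(\delta)$, which we take nondecreasing in $m$, such that

$$
\|U(s+\delta,s)\varphi\|\le C_m(\delta)\,\|U(\cdot,s)\varphi\|_{L^2(\omega\times(s,s+\delta))}\tag{2.4}
$$

for all $P\in\mathcal P_m$, $\varphi\in L^2(\Omega)$ and $0\le s<s+\delta\le T$. By backward uniqueness for $P^*$ ([20], [4]), $U(s,0)$ has dense range.

**(E5) Continuous dependence** ([19, Theorem 1.2 and Lemma 3.1]). If $f_k\to f$ in $L^2(Q)$, $e_k\to e$ weak-star in $\mathcal M_q$ and $a_I^k\to a_I$, then $u(e_k,a_I^k,f_k)\to u(e,a_I,f)$ in $L^2(Q)$.

**Lemma 2.1.** *Let $u$ be a solution of (1.1). If $f$ is bounded, then $u\in W^{2,1}_{q,loc}(Q)$. If $f\in L^p(Q)$ with $1<p<\frac{n+2}{2}$, then $u\in W^{2,1}_{p,loc}(Q)$.*

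*Proof of Lemma 2.1.* In the first case $u$ is locally bounded by (2.1). Hence $P_0u\in L^q_{loc}$, and (E2) applies.

In the second case, $u\in L^{2(n+2)/n}(Q)$ gives $Vu\in L^r$ for some $r>1$. Whenever $Vu\in L^r_{loc}$ with $1<r<p$, (E2) and the Sobolev embedding give $Vu\in L^{r_1}_{loc}$, where

$$
\frac1{r_1}=\frac1r-\Big(\frac{2}{n+2}-\frac1q\Big).
$$

After finitely many steps $Vu\in L^p_{loc}$, and (E2) applies again. ∎

## 3. Uniqueness of the solution to (P)

In this section $n\ge3$ and $2\le p\le p_*:=\frac{n+1}{2}$. Note that $p_*<q$. We first show that channels can be opened at small cost.

**Lemma 3.1.** *Let $u$ be smooth in an open set $G\subset Q$. Let $\Gamma\subset G$ be a finite union of closed segments, each lying in a hyperplane $\{t=\mathrm{const}\}$. For every $\varepsilon>0$ there is an $\eta\in C_c^\infty(G)$ such that $0\le\eta\le1$, $\eta=1$ near $\Gamma$, and*

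$$
\|\eta u\|_{W^{2,1}_{p_*}(Q)}+\|V\eta u\|_{L^{p_*}(Q)}<\varepsilon .
$$

*Proof of Lemma 3.1.* Suppose first that $\Gamma$ is one segment. Choose coordinates $x=(x_1,x')$ in which it lies on the line $\{x'=0,\ t=t_0\}$, and put

$$
\rho=\big(|x'|^4+(t-t_0)^2\big)^{1/4},\qquad \eta_\delta=\theta(x_1)\,\psi\Big(\frac{\log\rho}{\log\delta}\Big).
$$

Here $\theta$ and $\psi$ are smooth with values in $[0,1]$. The function $\theta$ equals 1 near the segment and is supported in a slightly longer segment contained in $G$. The function $\psi$ vanishes on $(-\infty,1]$ and equals 1 on $[2,\infty)$.

For small $\delta$, the function $\eta_\delta$ is smooth, equals 1 near $\Gamma$, and is supported in a fixed compact subset of $G$. On its support, $V\eta_\delta u$ and all the derivatives in the norm of $\eta_\delta u$ are bounded by

$$
C(1+|V|)\,\mathbf 1_{\{\rho\le\delta\}}+\frac{C}{\rho^2|\log\delta|}\,\mathbf 1_{\{\delta^2\le\rho\le\delta\}}.
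$$

The first term tends to 0 in $L^{p_*}$ by dominated convergence. The set $\{\rho<r\}\subset\mathbf R^{n-1}\times\mathbf R$ has measure $cr^{n+1}$, and $2p_*=n+1$. So the integral of the $p_*$-th power of the second term is at most

$$
C|\log\delta|^{-p_*}\int_{\delta^2}^{\delta}\frac{dr}{r}=C|\log\delta|^{1-p_*}\longrightarrow0.
$$

For several segments, choose $\eta_l$ successively by applying this case to the smooth function $(1-\eta_1)\cdots(1-\eta_{l-1})u$. Then set $\eta=1-\prod_l(1-\eta_l)$. ∎

Exhaust $\Omega$ by connected open sets $\Omega_m\Subset\Omega_{m+1}$ that meet $\omega$. Exhaust $(0,T)$ by open intervals $J_m\Subset J_{m+1}$, and put $Q_m=\Omega_m\times J_m$. For

$$
\xi=(f,e,a_I)\in\mathcal Y:=L^p(Q)\times\mathcal M_q\times\mathbf R^{\mathcal K},
$$

write $u_\xi=u(e,a_I,f)$. Let $\mathcal C_m(\xi)$ be the set of pairs $(P',u')$ such that

$$
P'\in\mathcal P_m,\qquad\|u'\|_{L^2(0,T;H^1(\Omega))}\le m,\qquad P'u'=f\text{ in }Q,\qquad u'=u_\xi\text{ on }Q^\omega .
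$$

With the convention $\sup\emptyset=0$, define

$$
\begin{aligned}
\alpha_m(\xi)&=\sup\{\|A'-A\|_{L^\infty(Q_m)}:\ (P',u')\in\mathcal C_m(\xi)\},\\
\beta_m(\xi)&=\sup\{\|u'-u_\xi\|_{L^2(Q_m)}:\ (P',u')\in\mathcal C_m(\xi),\ A'=A\},\\
\gamma_m(\xi)&=\big|\{X\in Q_m:\ u_\xi(X)=0\}\big|.
\end{aligned}
$$

**Lemma 3.2.** *The functions $\alpha_m,\beta_m,\gamma_m$ are upper semicontinuous on $\mathcal Y$. If they vanish at $\xi$ for all $m$, then $u_\xi$ is determining.*

*Proof of Lemma 3.2.* Let $\xi_k\to\xi$ and $(P'_k,u'_k)\in\mathcal C_m(\xi_k)$. By (E5), $u_{\xi_k}\to u_\xi$ in $L^2(Q)$. The equation bounds $\partial_tu_k'$ in $L^2(0,T;H^{-1})$. Along a subsequence, therefore, $A'_k\to A'$ uniformly, $V'_k\to V'$ weak-star, and $u_k'\to u'$ strongly in $L^2(Q)$ and weakly in $L^2(0,T;H^1)$.

Since $q>2$, we can pass to the limit in the equation, and $(P',u')\in\mathcal C_m(\xi)$. This proves the semicontinuity of $\alpha_m$ and $\beta_m$. For $\gamma_m$, take a subsequence with $u_{\xi_k}\to u_\xi$ almost everywhere. Then $\limsup\mathbf 1_{\{u_{\xi_k}=0\}}\le\mathbf 1_{\{u_\xi=0\}}$, and Fatou's lemma applies.

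Any competitor in Definition 1.1(a) belongs to $\mathcal C_m(\xi)$ for all large $m$. If the three functions vanish, we get first $A'=A$ and then $u'=u_\xi$. Subtracting the equations gives $(V'-V)u_\xi=0$, and $u_\xi\ne0$ almost everywhere. ∎

The main step is the following.

**Proposition 3.3.** *Fix $(e,a_I)$, $m$ and $\varepsilon>0$, and regard $\alpha_m,\beta_m,\gamma_m$ as functions of $f$. Each of the sets $\{\alpha_m<\varepsilon\}$, $\{\beta_m<\varepsilon\}$ and $\{\gamma_m<\varepsilon\}$ is dense in $L^p(Q)$.*

*Proof of Proposition 3.3.* Write $u_f=u(e,a_I,f)$. If $\phi\in W^{2,1}_q(Q)$ has compact support in $Q$, then $\phi$ is bounded and $P\phi\in L^q(Q)$. Adding $\phi$ does not affect (1.2), so

$$
u_{f+P\phi}=u_f+\phi.\tag{3.1}
$$

Take $\chi\in C_c^\infty(Q)$ equal to 1 on $Q_{m+2}$. The level set $\{u_f=-\sigma\}$ is null for all but countably many $\sigma$, and for these $\gamma_m(f+\sigma P\chi)=0$. This settles the case of $\gamma_m$.

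For the other two cases, first approximate $f$ by a bounded function. Then $u_f\in W^{2,1}_{q,loc}$ by Lemma 2.1. If $u^\sigma$ are mollifications of $u_f$, then $\phi=\chi(u^\sigma-u_f)$ tends to 0 in $W^{2,1}_q$, hence uniformly, and so $P\phi\to0$ in $L^q$. By (3.1), it suffices to approximate those $f$ for which $u=u_f$ is smooth on $Q_{m+2}$. Fix such an $f$ and put $B=\sup_{Q_{m+1}}|u|$.

Given $h>0$, choose finite sets $\{x_l\}\subset\Omega_m$ and $\{t_k\}\subset J_m$ such that every point of $Q_m$ is within Euclidean distance $h$ of some $(x_l,t_k)$. Choose $x_*\in\omega\cap\Omega_m$ different from all the $x_l$. Let $\Lambda\subset\Omega_m$ be a connected finite union of segments containing $x_*$ and all the $x_l$. Apply Lemma 3.1 with $G=Q_m$ and $\Gamma=\bigcup_k\Lambda\times\{t_k\}$, and set

$$
\bar u=(1-\eta)u,\qquad\bar f=f-P(\eta u).
$$

For each $h$ we can make $\|\bar f-f\|_{L^p}$ as small as we wish. We have $\bar u=u_{\bar f}$ and $|\bar u|\le|u|$. Moreover, there are a connected open neighborhood $\mathcal O\subset\Omega_m$ of $\Lambda$ and disjoint open intervals $I_k\subset J_m$ containing $t_k$ such that

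$$
\bar u=0\quad\text{and}\quad\bar f=0\qquad\text{on }\mathcal O\times I_k.\tag{3.2}
$$

The proposition follows from the next two claims by taking $h$ small. Their constants do not depend on $h$ or $\eta$.

**Claim 3.4.** $\beta_m(\bar f)\le Ch^\mu$.

*Proof of Claim 3.4.* Let $(P',u')\in\mathcal C_m(\bar f)$ with $A'=A$. By (3.2), $P'u'=0$ on $\mathcal O\times I_k$ and $u'=0$ on $(\mathcal O\cap\omega)\times I_k$. By (E3), $u'=0$ on $\mathcal O\times I_k$. Thus $w=u'-\bar u$ vanishes near every $(x_l,t_k)$. On the other hand,

$$
P'w=(V-V')\bar u,\qquad\|w\|_{L^2(Q)}\le m+\|u\|_{L^2(Q)},
$$

and

$$
\|(V-V')\bar u\|_{L^q(Q_{m+1})}\le B\big(\|V\|_{L^q(Q)}+mT^{1/q}\big).
$$

No derivative of $\eta$ occurs in these bounds. By (2.1), $\|w\|_{C^\mu(Q_m)}\le C$, and so $|w|\le Ch^\mu$ on $Q_m$. ∎

**Claim 3.5.** *There are sources $\hat f$ arbitrarily close to $\bar f$ in $L^p(Q)$ with $\alpha_m(\hat f)\le Ch$.*

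*Proof of Claim 3.5.* We place a small bump inside the channel at each grid point. Let $Z=B(0,1)\times(-1,1)$, and fix $\zeta\in C_c^\infty(Z)$ with $\int\zeta=1$. Take $r$ so small that the balls $\overline B(x_l,2r)$ are disjoint subsets of $\mathcal O\setminus\{x_*\}$ and $[t_k-4r^2,t_k+4r^2]\subset I_k$. For $\sigma>0$ put

$$
\hat u=\bar u+\sigma\sum_{l,k}\zeta\Big(\frac{x-x_l}{r},\frac{t-t_k}{r^2}\Big),\qquad\hat f=P\hat u .
$$

Then $\hat u=u_{\hat f}$ by (3.1). Let $(P',u')\in\mathcal C_m(\hat f)$. The open set $\mathcal O_r=\mathcal O\setminus\bigcup_l\overline B(x_l,r)$ is connected and contains $x_*$. As in Claim 3.4, (E3) gives $u'=0$ on $\mathcal O_r\times I_k$, and also on $\mathcal O\times\{t\in I_k:|t-t_k|>r^2\}$.

Fix $X=(x_l,t_k)$, and define on $B(0,2)\times(-4,4)$

$$
z(y,s)=\sigma^{-1}u'(x_l+ry,\ t_k+r^2s).
$$

Then $z$ is supported in $\overline Z$ and solves $P'_rz=P_r\zeta$, where $P_r,P_r'$ are the rescaled operators. Their matrices are $A(X)+O(r)$ and $A'(X)+O(r)$. Their potentials are $O(r^{2-n/q})$ in $L^\infty_sL^q_y$. The energy estimate bounds $z$ in $L^2_sH^1_y$, uniformly in $r$, $\sigma$ and the competitor.

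Test the equation against a fixed polynomial $v$, which is allowed because $z$ and $\zeta$ have compact support. Freezing the coefficients and integrating by parts, we get

$$
\int z\,\big(\partial_sv+A'^{ij}(X)D_iD_jv\big)=\int\zeta\,\big(\partial_sv+A^{ij}(X)D_iD_jv\big)+o(1)
$$

as $r\to0$, with the same uniformity. The choice $v=s$ gives $\int z=1+o(1)$. The choice $v=y_iy_j$ then gives $A'^{ij}(X)=A^{ij}(X)+o(1)$.

Fix $r$ so that $|A'-A|\le h$ at all grid points, for every $\sigma$ and every competitor. The Lipschitz bounds give $\alpha_m(\hat f)\le Ch$. Finally, $\hat f\to\bar f$ in $L^p$ as $\sigma\to0$. This proves the claim and the proposition. ∎

*Proof of Theorem 1.2.* For $m,j\ge1$, the sets $\{\alpha_m<1/j\}$, $\{\beta_m<1/j\}$ and $\{\gamma_m<1/j\}$ are open in $\mathcal Y$ by Lemma 3.2. By the same lemma, $u_\xi$ is determining for every $\xi$ in their intersection. For each $(e,a_I)$ their sections are dense in $L^p(Q)$, by Proposition 3.3. This proves (a).

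It follows that these open sets are dense in $\mathcal Y$. Both $L^p(Q)$ and $\mathcal M_q\times\mathbf R^{\mathcal K}$ are complete and separable. By the Kuratowski–Ulam theorem, a residual subset of their product has residual sections over a residual set of $f$. This proves (b). ∎

*Proof of Corollary 1.3.* The minimum for $\widetilde u$ is zero, so uniqueness follows from Definition 1.1. Put $u_k=u(e_k,a_I^k,f)$. By minimality,

$$
\|u_k-u\|_{L^2(Q^\omega)}\le2\|\widetilde u_k-\widetilde u\|_{L^2(Q^\omega)}\to0.
$$

The sequence $a_I^k$ is bounded, as in [19, Claim 3.3]. Otherwise, by (E5), a subsequence of $u_k/|a_I^k|$ would converge to some $u(\hat e,\hat a_I,0)$ with $|\hat a_I|=1$ that vanishes on $Q^\omega$, contrary to (E3). By (E5) again, every subsequential limit of $(e_k,a_I^k)$ reproduces $\widetilde u$, and hence equals $(e,a_I)$. ∎

*Proof of Corollary 1.4.* The solution $u_f$ depends continuously on $f$. It satisfies a linear equation with potential $F(x,t,u_f)/u_f$, taken to be 0 where $u_f=0$. This potential is bounded independently of $f$. Each competitor likewise satisfies a linear equation with a bounded potential.

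In place of (3.1), $u_f+\phi$ is the solution for the source

$$
f+P_0\phi+F(x,t,u_f+\phi)-F(x,t,u_f).
$$

This differs from $f$ by at most $C\|\phi\|_{W^{2,1}_p}$ in $L^p$. Every $\phi$ used above was small in that norm. Hence the proofs of Lemma 3.2 and Proposition 3.3 apply. For a residual set of $f$, every competitor therefore satisfies $A'=A$ and $u'=u_f$. Consequently $u_0'=u_0$, and $F'(X,u_f(X))=F(X,u_f(X))$ for almost every $X$.

For a ball $G\Subset Q$ and an open interval $S$, consider the set of $f$ for which $\{X\in G:u_f(X)\in S\}$ has positive measure. It is open by Fatou's lemma. To see that it is dense, make $u_f$ smooth on $G$ as before and pick $s\in S$. Apply Lemma 3.1 to $u_f-s$ and a segment in $G$, and take $\phi=-\eta(u_f-s)$. The new solution equals $s$ near the segment.

Intersect these sets over countable bases of balls and intervals. For a residual set of $f$, the continuous function $F'-F$ then vanishes on a dense subset of $Q\times\mathbf R$, and so $F'=F$. ∎

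## 4. Non-uniqueness of the solution to (P)

Both parts of Theorem 1.5 rest on one criterion.

**Lemma 4.1.** *Let $u$ be a solution of (1.1), and let $Z'\subset Z\Subset(\Omega\setminus\overline\omega)\times(0,T)$ be open boxes. Suppose that there is a $C$ such that*

$$
\sup_{Z'}|v|\le C\int_Z|uv|\tag{4.1}
$$

*whenever $\|\tilde g\|_{L^\infty(Q)}\le1$ and $(P^*+\tilde g)v=0$ near $\overline Z$. Then $u$ is ambiguous.*

*Proof of Lemma 4.1.* Choose a box $Z_0\subset Z'$ with $C\int_{Z_0}|u|\le\frac12$. Then (4.1) gives

$$
\int_{Z_0}|uv|\le\int_{Z\setminus Z_0}|uv|.\tag{4.2}
$$

Let $\kappa=\|g_0\|_{L^\infty(Z_0)}\le1$. Let $\mathcal G$ be the set of $g$ with $|g|\le\kappa$, $g=g_0$ on $Z_0$ and $g=0$ outside $Z$. It is convex, and it is compact and metrizable in the weak-star topology. For $\tilde g\in\mathcal G$, let $S(\tilde g)$ be the convex set of those $g\in\mathcal G$ for which the solution of

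$$
(P+\tilde g)w=-gu,\qquad w(0)=0,\tag{4.3}
$$

vanishes outside $\overline Z$.

We show that $S(\tilde g)$ is not empty. Let $v$ range over the solutions of $(P^*+\tilde g)v=0$ near $\overline Z$. By (4.2), the map $uv|_{Z\setminus Z_0}\mapsto-\int_{Z_0}g_0uv$ is a well-defined functional of norm at most $\kappa$ on a subspace of $L^1(Z\setminus Z_0)$. The Hahn–Banach theorem gives a $g\in\mathcal G$ with $\int_Qguv=0$ for all such $v$. For $k\in C_c^\infty(Q\setminus\overline Z)$, solve the Dirichlet problem $(P^*+\tilde g)v=k$, $v(T)=0$. Then

$$
\int_Qwk=-\int_Qguv=0,
$$

so $g\in S(\tilde g)$.

If $\tilde g_j\to\tilde g$ and $g_j\to g$ weak-star, the corresponding solutions of (4.3) converge in $L^2(Q)$ to the solution for $(\tilde g,g)$. This follows from the energy estimate and the Aubin–Lions lemma. Hence $S$ has a closed graph.

A map with closed graph and non-empty convex values, from a compact convex subset of a locally convex space to its subsets, has a fixed point [11]. So there is a $g\in S(g)$. For this $g$, the function $u'=u+w$ satisfies $(P+g)u'=f$. ∎

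*Proof of Theorem 1.5(a).* If $u=0$ on $(\Omega\setminus\overline\omega)\times(0,T)$, take any box $Z_0$ there, extend $g_0$ by zero and put $u'=u$.

Otherwise, choose $p_1\le p$ with $\frac{n+1}2<p_1<\frac{n+2}2$. By Lemma 2.1, $u\in W^{2,1}_{p_1,loc}$. Write $Z_r=(-r,r)^{n+1}$. By Lebesgue's differentiation theorem for parabolic cubes, there are $(x_0,t_0)\in(\Omega\setminus\overline\omega)\times(0,T)$ and $c\ne0$ such that

$$
u_\rho(y,s):=u(x_0+\rho y,\ t_0+\rho^2s)\longrightarrow c\quad\text{in }W^{2,1}_{p_1}(Z_2)\text{ as }\rho\to0.
$$

On the slices $\{y_i=\pm r\}$ of $Z_2$, the space $W^{2,1}_{p_1}$ embeds in $L^\infty$, because $p_1>\frac{n+1}2$. On the slices $\{s=\pm r\}$, the space $W^2_{p_1}$ embeds in $L^\infty$, because $p_1>\frac n2$. By Fubini's theorem,

$$
\int_1^2\|u_\rho-c\|^{p_1}_{L^\infty(\partial Z_r)}\,dr\longrightarrow0.
$$

Fix a small $\rho$, and work from now on in the rescaled variables. There is a set $E\subset(1,2)$ with $|E|\ge\frac12$ such that $|u|\ge|c|/2$ almost everywhere on $\partial Z_r$ for $r\in E$. By Lemma 4.1, it remains to prove the following claim.

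**Claim 4.2.** *Inequality (4.1) holds with $Z'=Z_1$ and $Z=Z_2$.*

*Proof of Claim 4.2.* Put $\mathcal I=\int_{Z_2}|uv|$ and $N(r)=\max_{\overline Z_r}|v|$. By Chebyshev's inequality there is a set $E'\subset E$ with $|E'|\ge\frac14$ such that $\int_{\partial Z_r}|v|\le8\mathcal I/|c|$ for $r\in E'$.

Let $r\in E'$, $r<r'\le2$ and $0<\theta<1$. Take a point where $|v|$ attains its maximum on $\partial Z_r$, and a face containing it. The part of that face within parabolic distance $\theta(r'-r)$ of the point has surface measure at least $c_n(\theta(r'-r))^{n+1}$. Averaging over it and using both inequalities in (2.3), we obtain

$$
N(r)\le C\theta^\mu N(r')+C\big(\theta(r'-r)\big)^{-n-1}\mathcal I.
$$

Fix $\theta$ with $C\theta^\mu\le2^{-n-2}$.

The function $\nu(r)=|E'\cap(1,r)|$ is nondecreasing and 1-Lipschitz, and $\nu(E')$ is dense in $[0,|E'|]$. For $k\ge1$ choose $r_k\in E'$ with

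$$
3\cdot2^{-k-4}<\tfrac14-\nu(r_k)<2^{-k-2}.
$$

Then $r_{k+1}-r_k\ge2^{-k-4}$, and hence

$$
N(r_k)\le2^{-n-2}N(r_{k+1})+C2^{(n+1)k}\mathcal I.
$$

Since $N(2)<\infty$, iteration gives $N(1)\le N(r_1)\le C\mathcal I$. This proves the claim and part (a). ∎

*Proof of Theorem 1.5(b).* By (a), we may assume $n\ge3$. Let $b=(1,0,\dots,0)$ and $y=u(e,b,0)$. The function $y$ is continuous in $Q$. By (E3), it does not vanish identically on $(\Omega\setminus\overline\omega)\times(0,T)$. So $|y|\ge c>0$ on a box $Z$ compactly contained in that set.

For any $a_I$ we have $u(e,a_I+\tau b,f)=u(e,a_I,f)+\tau y$, and

$$
\int_Z\int_{-R}^R|u(e,a_I,f)+\tau y|^{-1/2}\,d\tau\,dxdt<\infty\qquad\text{for all }R>0.
$$

By Fubini's theorem, $u=u(e,a_I,f)$ satisfies $\int_Z|u|^{-1/2}<\infty$ for almost every $a_I$. For such $u$ and a box $Z'\Subset Z$, (2.2) and Hölder's inequality give

$$
\sup_{Z'}|v|\le C\Big(\int_Z|v|^{1/3}\Big)^3\le C\Big(\int_Z|u|^{-1/2}\Big)^2\int_Z|uv|.
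$$

This is (4.1), and Lemma 4.1 applies. ∎

## 5. One source for all operators

In this section $q\ge\max\{n,2\}$. Short pauses of the source now take the place of the channels. Fix functions $\varphi_j\in C_c^\infty(\Omega)$ with $0\le\varphi_j\le1$ whose span is dense in $L^2(\Omega)$. Let $C_m(\delta)$ be the constants in (2.4).

**Definition 5.1.** *The set $\mathcal F$ consists of those $f\in L^2(Q)$ that satisfy, for every open interval $J\subset(0,T)$ and all $m,j\ge1$:*

*(i) $C_m(|I|)\,\|f\|_{L^2(\Omega\times I)}<1/m$ for some open interval $I\subset J$;*

*(ii) the set $\{t\in J:\|f(t)-\varphi_j\|<1/m\}$ has positive measure.*

**Lemma 5.2.** *The set $\mathcal F$ is residual in $L^2(Q)$ and contains functions with $0\le f\le1$.*

*Proof of Lemma 5.2.* It suffices to consider intervals $J$ with rational endpoints, so there are countably many conditions. Each defines an open set; for (ii), use Fatou's lemma. Each of these sets is dense, since one may replace $f(t)$ by $0$, or by $\varphi_j$, on a very short subinterval of $J$. These replacements preserve the closed set $\{0\le f\le1\}$, so Baire's theorem applies there too. ∎

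*Proof of Theorem 1.6.* Let $U,U'$ be the evolution operators of $P,P'$, and let $P'\in\mathcal P_{m_0}$. We first show that near agreement of two free evolutions during a short time persists at all later times.

**Claim 5.3.** *Let $I=(s,s')\subset(0,T)$ and $\varphi,\varphi'\in L^2(\Omega)$. Put $D(t)=\big(U'(t,s)\varphi'-U(t,s)\varphi\big)|_\omega$. Then*

$$
\|D(t)\|_{L^2(\omega)}\le C\,C_{m_0}(|I|)\,\|D\|_{L^2(\omega\times I)}\qquad(s'\le t\le T),
$$

*where $C$ does not depend on $I,\varphi,\varphi'$.*

*Proof of Claim 5.3.* Let $\mathcal H$ be the span of the differences of members of $\mathcal A$. Every $y\in\mathcal H$ solves $Py=0$ and agrees on $Q^\omega$ with a solution $y'$ of $P'y'=0$. The values $y(0)$ are dense in $L^2(\Omega)$. By (E4), so are the values $y(s)$.

Both sides of the inequality are continuous in $\varphi$, so we may assume that $\varphi=y(s)$. Then

$$
D(t)=U'(t,s)\big(\varphi'-y'(s)\big)\big|_\omega .
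$$

The claim follows from (2.4) for $P'$ and the uniform bound on $U'(t,s')$. ∎

Now fix $u\in\mathcal A$ and a solution $u'$ of $P'u'=f$ that agrees with it on $Q^\omega$. For $s\le t$ define

$$
R(t,s)=\big(U'(t,s)u'(s)-U(t,s)u(s)\big)\big|_\omega .
$$

Since $u'(t)=u(t)$ on $\omega$, Duhamel's formula gives

$$
R(t,s)=-\int_s^t\big(U'(t,r)f(r)-U(t,r)f(r)\big)\big|_\omega\,dr.\tag{5.1}
$$

Let $0<s_0<t\le T$. For large $m$, condition (i) provides an interval $I_m=(s_m,s_m')\subset(s_0,s_0+1/m)\subset(0,t)$. By (5.1), $\|R(\tau,s_m)\|_{L^2(\omega)}\le C\|f\|_{L^2(\Omega\times I_m)}$ for $\tau\in I_m$. Claim 5.3 then yields

$$
\|R(t,s_m)\|_{L^2(\omega)}\le C\,C_m(|I_m|)\,\|f\|_{L^2(\Omega\times I_m)}\le\frac Cm .
$$

As $R(t,\cdot)$ is continuous, $R(t,s_0)=0$.

Fix $t$ and $\psi\in L^2(\omega)$, extended by zero to $\Omega$. Put $z(r)=\big(U'(t,r)^*-U(t,r)^*\big)\psi$. This is a difference of adjoint solutions, so $z\in C([0,t];L^2(\Omega))$. Differentiating (5.1) in $s$ gives $(f(r),z(r))=0$ for almost every $r<t$.

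By (ii), any $r_0\in(0,t)$ is a limit of such points $r_m$ with $f(r_m)\to\varphi_j$. Hence $(\varphi_j,z(r_0))=0$ for all $j$, and $z=0$. We have proved that

$$
U'(t,r)\varphi=U(t,r)\varphi\quad\text{on }\omega\qquad\text{for all }\varphi\in L^2(\Omega),\ 0<r<t\le T.\tag{5.2}
$$

Let $r<s<t$. Using (5.2) twice, we find that on $\omega$

$$
U'(t,s)U'(s,r)\varphi=U(t,s)U(s,r)\varphi=U'(t,s)U(s,r)\varphi .
$$

By (2.4), $U'(s+\delta,s)\big(U'(s,r)-U(s,r)\big)\varphi=0$ for all small $\delta>0$. Letting $\delta\to0$ gives $U'=U$. Duhamel's formula now shows that $P'\phi=P\phi$ for all $\phi\in C_c^\infty(Q)$.

Taking $\phi=1$ on an arbitrary ball compactly contained in $Q$ gives $V'=V$. Taking $\phi=x_i$ and then $\phi=x_ix_j$ there gives $A'=A$.

It remains to check the last sentence of the theorem. Let $\mathcal E$ be the linear span of the $X_j$. The approximate periodic solutions of all orders are exactly the solutions with $u(0)-u(T)\in\mathcal E$. Their initial values form a translate of $B^{-1}(\mathcal E)$, where $B=\mathrm{Id}-U(T,0)$.

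The operator $U(T,0)$ is compact, so the range $\mathcal R$ of $B$ is closed and has finite codimension. Since $\mathcal E$ is a dense subspace, $\mathcal E\cap\mathcal R$ is dense in $\mathcal R$. The map $B:L^2(\Omega)\to\mathcal R$ is open, and therefore $B^{-1}(\mathcal E)$ is dense in $L^2(\Omega)$. ∎

**Example 5.4.** Some condition on $f$ is needed in Theorem 1.6, even when the principal part is known. Let $\Omega=(0,1)$, $\omega=(0,\frac13)$, $L_0=-\partial_x^2$ and $f=0$. Take $e_1\in C_c^\infty(\frac13,\frac23)$ not symmetric about $\frac12$, and put $e_2(x)=e_1(1-x)$.

The operators $L_0+e_1$ and $L_0+e_2$ have the same Dirichlet eigenvalues $\mu_j$. Normalize their eigenfunctions $y_{1,j},y_{2,j}$ to have derivative 1 at $x=0$. Then $y_{1,j}=y_{2,j}$ on $\omega$, and both norms are asymptotic to $(\sqrt2\,\pi j)^{-1}$. Hence

$$
\sum_jc_j\exp(-\mu_jt)\,y_{1,j}\longmapsto\sum_jc_j\exp(-\mu_jt)\,y_{2,j}
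$$

is a bijection between the solutions of the two equations that preserves their restrictions to $Q^\omega$, although $e_1\neq e_2$.

## References

[1] D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, 1996.

[2] E. Alberola, N. Aroua and P. Caro, The initial-to-final inverse problem for the heat operator, arXiv:2608.17645.

[3] D. G. Aronson and J. Serrin, Local behavior of solutions of quasilinear parabolic equations, *Arch. Rational Mech. Anal.* 25 (1967), 81–122.

[4] C. Bardos and L. Tartar, Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines, *Arch. Rational Mech. Anal.* 50 (1973), 10–25.

[5] A. L. Bukhgeim and M. V. Klibanov, Global uniqueness of a class of multidimensional inverse problems, *Soviet Math. Dokl.* 24 (1981), 244–247.

[6] M. Choulli and Y. Kian, Logarithmic stability in determining the time-dependent zero order coefficient in a parabolic equation from a partial Dirichlet-to-Neumann map. Application to the determination of a nonlinear term, *J. Math. Pures Appl.* 114 (2018), 235–261.

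[7] Y. Domar, On the existence of a largest subharmonic minorant of a given function, *Ark. Mat.* 3 (1957), 429–440.

[8] A. Feizmohammadi, Y. Kian and G. Uhlmann, Partial data inverse problems for reaction-diffusion and heat equations, arXiv:2406.01387.

[9] A. Feizmohammadi and K. Krupchyk, Inverse spectral problems with sparse data and applications to passive imaging on manifolds, arXiv:2507.22723.

[10] A. V. Fursikov and O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Lecture Notes Series 34, Seoul National University, 1996.

[11] I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proc. Amer. Math. Soc.* 3 (1952), 170–174.

[12] T. Helin, M. Lassas, L. Ylinen and Z. Zhang, Inverse problems for heat equation and space-time fractional diffusion equation with one measurement, arXiv:1903.04348.

[13] O. Yu. Imanuvilov and M. Yamamoto, Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations, *Publ. Res. Inst. Math. Sci.* 39 (2003), 227–274.

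[14] O. Yu. Imanuvilov and M. Yamamoto, Inverse parabolic problem with initial data by a single measurement, arXiv:2305.04901.

[15] Y. Kian, Simultaneous determination of coefficients, internal sources and an obstacle of a diffusion equation from a single measurement, arXiv:2007.08947.

[16] M. V. Klibanov, Simultaneous reconstructions of $(x,t)$-dependent coefficients and initial conditions of parabolic equations, arXiv:2608.29377.

[17] H. Koch and D. Tataru, Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients, *Comm. Partial Differential Equations* 34 (2009), 305–366; arXiv:0704.1349.

[18] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, Amer. Math. Soc., 1968.

[19] L. Lei, Identification of parameters through the approximate periodic solutions of a parabolic system, arXiv:math/0604424.

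[20] J.-L. Lions and B. Malgrange, Sur l'unicité rétrograde dans les problèmes mixtes paraboliques, *Math. Scand.* 8 (1960), 277–286.

[21] S. N. Mergelyan, On the completeness of systems of analytic functions, *Uspekhi Mat. Nauk* 8 (1953), no. 4, 3–63.

[22] OpenAI, Smooth anisotropic uniqueness in the Calderón problem from one boundary patch, preprint, 2026, github.com/openai/math.

[23] Y. Zheng, Z. Duan and S. Jing, Time-dependent potential recovery from local data on conformally transversally anisotropic manifolds, arXiv:2608.09161.

[24] Inverse problems with a single random measurement, preprint, arXiv:2612.13517.
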